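# Sharp error rates for the linearization of multi-period martingale optimal transport with smooth Spence–Mirrlees costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pass and Hiew approximate the value of a multi-period martingale optimal transport problem by expanding it to first order in the strength $\varepsilon$ of the interaction between non-consecutive times. Their results give an error of $o(\varepsilon)$. We determine the worst-case order of this error for marginals on a compact interval, when the costs between consecutive times are smooth and uniformly of martingale Spence–Mirrlees type, and the perturbation is smooth.

With $n\ge4$ periods and intermediate marginals of bounded density, the error is $O(\varepsilon^{4/3}\log^{n-4}(1/\varepsilon))$. With three periods and arbitrary marginals, it is $O(\varepsilon\,\omega(\sqrt\varepsilon))$, where $\omega$ is the concentration function of the middle marginal. For every such cost, and every perturbation which couples the first and last times in a non-degenerate way, we construct marginals attaining these orders. This applies to the third moment of the sum of the prices. For three periods, it gives error of order exactly $\varepsilon^{3/2}$ for some $C^\infty$ densities, and shows that $o(\varepsilon)$ cannot be improved for general absolutely continuous marginals.

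## 1 Introduction

### 1.1 Background and Motivation

Martingale optimal transport (MOT) gives the extreme prices of a path-dependent derivative over all arbitrage-free models with prescribed single time distributions [2]. For two periods on the line and costs of martingale Spence–Mirrlees type, the optimizer is the left-curtain coupling [4, 8]. For more periods, costs of this type lead to explicit solutions when only consecutive times interact, or when every time interacts only with the first [10]. Payoffs as simple as the cube of the sum of the prices fall outside both classes.

Pass and Hiew [11] proposed to multiply the interaction between non-consecutive times by a parameter $\varepsilon$, and to replace the optimal value by its tangent line at $\varepsilon=0$. For three periods, they showed that this line can be computed from two-period problems, and found it very accurate on market data. Their theory shows that the error is $o(\varepsilon)$ but provides no rate, and the general stability theorems for MOT [1, 12] are also qualitative.

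One might expect an error of order $\varepsilon^2$ when the data are smooth. We show that this is false, and find the correct worst-case order for every number of periods.

### 1.2 Problem Formulation

Let $I$ be a compact interval, let $n\ge3$, and let $\mu_1\preceq_c\dots\preceq_c\mu_n$ be probability measures on $I$ in convex order. As in [11], we call $n$ the number of periods. Write $\Pi_M(\mu_1,\dots,\mu_n)$ for the set of laws of martingales $(X_1,\dots,X_n)$ with these marginals, and set
$$P(\varepsilon)=\min_{\pi\in\Pi_M(\mu_1,\dots,\mu_n)}\int(c+\varepsilon p)\,d\pi .$$
We assume the following throughout.

- **A1** $c(x)=\sum_{k=1}^{n-1}c_k(x_k,x_{k+1})$, where $c_k\in C^3(\mathbb R^2)$ and $\partial_1\partial_2^2c_k\le-\lambda<0$ on $I^2$.
- **A2** $p\in C^{2n}(\mathbb R^n)$.

The reflection $x\mapsto-x$ transfers all our results to the case where $\partial_1\partial_2^2c_k\ge\lambda$ for every $k$. For the lower bounds only, we also assume:

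- **A3** $\partial_1\partial_n^2p(x,\dots,x)\ne0$ for some $x\in I$.

By [11, Proposition 2.10], the right derivative $P'_+(0)$ is the infimum of $\int p\,d\pi$ over the optimizers $\pi$ at $\varepsilon=0$. The linearization and its error are
$$Q(\varepsilon)=P(0)+\varepsilon P_+'(0),\qquad \mathcal E(\varepsilon)=Q(\varepsilon)-P(\varepsilon),\qquad\varepsilon>0 .$$
Since $P$ is concave, $\mathcal E\ge0$. The concentration function of a measure $\mu$ is $\omega_\mu(h)=\sup_x\mu([x,x+h])$. The notation $A\asymp B$ means that $A/B$ stays between two positive constants as the argument tends to zero.

### 1.3 Our Contributions

Our main result concerns $n\ge4$. If $\mu_2,\dots,\mu_{n-1}$ have bounded densities, then
$$\mathcal E(\varepsilon)\le C\varepsilon^{4/3}\log^{n-4}(1/\varepsilon)$$
for small $\varepsilon$ (Theorem 3.5). For every $c$ and $p$ satisfying A1–A3, we construct marginals with bounded densities, not depending on $\varepsilon$, for which the reverse inequality holds with another constant (Theorem 4.3). Thus the exponent stops deteriorating at four periods, and each further period costs exactly one logarithm.

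For $n=3$ we prove $\mathcal E(\varepsilon)\le C\varepsilon\,\omega_{\mu_2}(\sqrt\varepsilon)$ for all marginals on $I$ (Theorem 3.5). Under A3, this order is attained with $\omega_{\mu_2}$ comparable to any prescribed concave modulus of continuity. In particular, the order $\varepsilon^{3/2}$ is attained with $C^\infty$ densities (Theorem 4.2). We also give a variant of the three-period approximation, still using only two-period problems, whose error is $O(\varepsilon^2)$ when $\mu_2$ has a bounded density (Proposition 3.6).

The proofs build on the left-curtain coupling of Beiglböck and Juillet [4], and on the idea of describing it through a monotone barrier [3, 5]. Controlling a plan by its excess cost is a familiar strategy in classical optimal transport [6, 7, 9]. The difficulty here is that left-curtain kernels can be discontinuous, so that backward induction turns a smooth perturbation into a function with many jumps. We prove an estimate which charges each jump mainly to the excess cost incurred near it, and show that one kernel multiplies the total size of the jumps by at most a logarithm, up to a small exceptional set.

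### 1.4 Structure of the Paper

Section 2 collects what we need about the left-curtain coupling and expresses the excess cost in terms of call prices. The upper bounds are proved in Section 3, and the matching examples are built in Section 4. Section 5 specializes the results to the third moment of the sum.

## 2 Preliminary definitions and results

### 2.1 Functions of bounded variation

Let $v$ be nondecreasing on $(-\infty,\sigma)$, where $\sigma\le\infty$, with oscillation at most $V$. Then
$$\int_{y<\sigma}\big(v(y)-v(y-h)\big)\,d\mu(y)\le V\omega_\mu(h).\tag{2.1}$$
This follows from Fubini's theorem, because for each $u$ the set $\{y<\sigma:v(y-h)\le u<v(y)\}$ has diameter at most $h$.

We write $\operatorname{Var}g$ for the pointwise total variation. Given $g:I\to[-1,1]$ of bounded variation, extend it by its endpoint values, and let $g^\delta$ be its convolution with a standard mollifier supported in $[-\delta/2,\delta/2]$. Then
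$$|(g^\delta)'|\le \frac C\delta,\quad |(g^\delta)''|\le \frac C{\delta^2},\quad\int|(g^\delta)'|\le\operatorname{Var}g,\quad\int|g-g^\delta|\,d\mu\le\omega_\mu(\delta)\operatorname{Var}g.\tag{2.2}$$
The last bound is (2.1) applied to a translate of the variation function of $g$.

### 2.2 The left-curtain coupling

Let $\mu\preceq_c\nu$ be probability measures on $I$. A martingale coupling is *left-monotone* if it is carried by a Borel set containing no three points $(y,z^-),(y,z^+),(y',z')$ with $y<y'$ and $z^-<z'<z^+$. We use the following facts from [4].

- There is exactly one left-monotone coupling $\mu\otimes K\in\Pi_M(\mu,\nu)$, called the left-curtain coupling [4, Theorem 1.5].
- If $\mu$ is non-atomic, then $K(y,\cdot)$ is carried by at most two points for $\mu$-a.e. $y$ [4, Corollary 1.6].
- Two finite measures on $I$ with the same mass and barycenter admit a martingale coupling if the first is carried by an interval whose interior is null for the second [4, Example 2.4 and Theorem 2.6].

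Write $Kg(y)=\int g(z)K(y,dz)$. Fix a Borel set $S\subset I$ of full $\mu$-measure such that, for $y\in S$, the measure $K(y,\cdot)$ has barycenter $y$ and is carried by $I$ and by the $y$-section of the left-monotone set. If $\mu$ is non-atomic, we also require the two-point property on $S$.

Let $T_-(y)\le T_+(y)$ be the extreme points of the support of $K(y,\cdot)$, and define
$$O_s=\bigcup_{y\in S,\ y\le s}\big(T_-(y),T_+(y)\big),\qquad s\in\mathbb R .$$
These are open subsets of $I$, increasing in $s$. Left-monotonicity gives
$$K(y,O_s)=0\qquad\text{for }y\in S,\ s<y.\tag{2.3}$$

Let $a_s(t)\le t\le b_s(t)$ be the nearest points of $\mathbb R\setminus O_s$ on each side of $t$. Both equal $t$ if $t\notin O_s$. When $\mu$ is non-atomic, the points $T_\pm(y)$ are atoms of $K(y,\cdot)$, so (2.3) implies that they lie outside $O_y$. In that case,
$$T_-(y)=a_y(y),\qquad T_+(y)=b_y(y)\qquad\text{for }y\in S.\tag{2.4}$$

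With $a=a_s(t)$ and $b=b_s(t)$, define the Green function
$$G_s(z,t)=\frac{(z\wedge t-a)(b-z\vee t)}{b-a}\quad\text{if }a<z<b,\qquad G_s(z,t)=0\quad\text{otherwise}.$$
It is nondecreasing in $s$ and 1-Lipschitz in $z$, and $0\le G_s(z,t)\le b-a$.

Put $\varphi_t(z)=(z-t)^+$. The function $\phi_{s,t}=\varphi_t+G_s(\cdot,t)$ is obtained from $\varphi_t$ by replacing it with its chord over $[a,b]$. It is therefore convex, and affine on the closure of each component of $O_s$. Hence
$$K\phi_{s,t}(y)=\phi_{s,t}(y)\qquad\text{for }y\in S,\ y\le s.\tag{2.5}$$

**Lemma 2.1.** *For $t\in\mathbb R$, $y\in S$ and $s<y$,*
$$\phi_{s,t}(y)\le K\varphi_t(y)\le\phi_{y,t}(y).$$
*Moreover, $K\varphi_t$ agrees on $S$ with a function on $I$ of variation at most $3|I|$.*

*Proof.* By (2.3), $K\varphi_t(y)=K\phi_{s,t}(y)$, so the first inequality is Jensen's. The second follows from $\varphi_t\le\phi_{y,t}$ and (2.5).

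For $y'<y$ in $S$, the function $\phi_{y',t}$ is 1-Lipschitz, so
$$K\varphi_t(y)\ge\phi_{y',t}(y)\ge\phi_{y',t}(y')-(y-y')\ge K\varphi_t(y')-(y-y').$$
Thus $K\varphi_t(y)+y$ is nondecreasing on $S$, with oscillation at most $2|I|$. Extend it monotonically to $I$ without increasing the oscillation, and subtract $y$. ∎

### 2.3 The excess cost

Consider one step of a martingale. By this we mean random variables $Y\sim\mu$ and $Z\sim\nu$, and a $\sigma$-field $\mathcal F\supset\sigma(Y)$ with $\mathbb E[Z\mid\mathcal F]=Y$. Let $\kappa$ be the conditional law of $Z$ given $\mathcal F$. For bounded Borel $g$ on $I$, define the random variables
$$\mathcal Hg=\int g\,d\kappa-Kg(Y),\qquad H(t)=\mathcal H\varphi_t .$$
We have $\mathbb E\mathcal Hg=0$ and $\mathbb E|\mathcal Hg|\le2\int|g|\,d\nu$. Since $\mathcal H$ annihilates affine functions,
$$\mathcal Hg=\int_Ig''(t)H(t)\,dt\qquad\text{for }g\in C^2.\tag{2.6}$$
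Set
$$D(s,t)=\mathbb E[H(t);\,Y\le s],\qquad B(t)=\int D(s,t)\,ds,\qquad\Delta=\int B(t)\,dt .$$
The function $D$ vanishes outside $I^2$. Its nonnegativity is the convex order minimality of [4, Theorem 1.8]. We need a stronger form.

**Lemma 2.2.** *We have*
$$D(s,t)\ge\mathbb E[G_s(Z,t);\,Y>s]\ge0.\tag{2.7}$$
*If $u\in C^3(\mathbb R^2)$, or if $u(y,z)=f(y)g(z)$ with $f$ Lipschitz and $g\in C^2$, then*
$$\mathbb Eu(Y,Z)-\int u\,d(\mu\otimes K)=-\iint\partial_1\partial_2^2u(s,t)\,D(s,t)\,ds\,dt.\tag{2.8}$$

*Proof.* Let $(Y,Z^0)$ have law $\mu\otimes K$. Write
$$\varphi_t(Z)1_{Y\le s}=\phi_{s,t}(Z)1_{Y\le s}-G_s(Z,t)+G_s(Z,t)1_{Y>s},$$
subtract the same identity for $Z^0$, and take expectations. The first terms contribute a nonnegative amount, by Jensen's inequality and (2.5). The second terms cancel, because $Z$ and $Z^0$ have the same law. The third term vanishes for $Z^0$ by (2.3). This proves (2.7).

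By (2.6), the left side of (2.8) is $\int_I\mathbb E[\partial_2^2u(Y,t)H(t)]\,dt$. Substitute
$$\partial_2^2u(Y,t)=\partial_2^2u(\max I,t)-\int_I1_{Y\le s}\,\partial_1\partial_2^2u(s,t)\,ds$$
and use $\mathbb EH(t)=0$. ∎

Suppose that $f,g:I\to[-1,1]$, with $f$ 1-Lipschitz and $g$ of bounded variation. Applying (2.8) to $f(y)g^\delta(z)$ and using (2.2), we get
$$\big|\mathbb E[f(Y)\mathcal Hg]\big|\le2\omega_\nu(\delta)\operatorname{Var}g+C\delta^{-2}\Delta.\tag{2.9}$$

We return to $n$ periods. Let $K_k$ be the left-curtain kernel from $\mu_k$ to $\mu_{k+1}$, and let $\pi_0$ be the law of the Markov chain with initial law $\mu_1$ and these kernels. Given $\pi\in\Pi_M(\mu_1,\dots,\mu_n)$, denote by $\mathcal H_k,B_k,\Delta_k$ the objects above for $(Y,Z)=(X_k,X_{k+1})$ and $\mathcal F=\sigma(X_1,\dots,X_k)$. By A1 and Lemma 2.2,
$$\int c\,d(\pi-\pi_0)\ge\lambda\Delta(\pi),\qquad\text{where }\Delta(\pi)=\sum_{k=1}^{n-1}\Delta_k.\tag{2.10}$$

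**Lemma 2.3.** *We have $Q(\varepsilon)\le\int(c+\varepsilon p)\,d\pi_0$, with equality if $\mu_2,\dots,\mu_{n-1}$ are non-atomic.*

*Proof.* By (2.10), $\pi_0$ is optimal at $\varepsilon=0$, which gives the inequality. Every optimizer at $\varepsilon=0$ has $\Delta_k=0$ for all $k$, so by (2.8) the law of $(X_k,X_{k+1})$ is $\mu_k\otimes K_k$. If $\mu_k$ is non-atomic, $X_{k+1}$ takes one of two values determined by $X_k$. The martingale condition then forces its law given $X_1,\dots,X_k$ to be $K_k(X_k,\cdot)$. Under the stated hypothesis, $\pi_0$ is therefore the only optimizer. ∎

## 3 Upper bounds for the linearization error

Estimate (2.9) suffices for the first step of the martingale. At later steps the perturbation also depends on the past, so we need bounds for $\mathbb E|\mathcal Hg|$. Subsections 3.1 and 3.2 concern a single step, in the notation of Section 2.

### 3.1 Conditional prices of calls and digital options

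**Lemma 3.1.** *Let $\sigma\le\infty$, and suppose that $b_s(t)-a_s(t)\le R$ for all $s<\sigma$. Then, for every $h>0$,*
$$\mathbb E\big[|H(t)|;\,Y\le\sigma-h\big]\le6R\,\omega_\mu(h)+\frac{3B(t)}h .$$
*In particular, $\mathbb E|H(t)|\le6|I|\,\omega_\mu(h)+3B(t)/h$ for all $t$ and all $h>0$.*

*Proof.* It suffices to treat finite $\sigma$. Jensen's inequality for $\phi_{s,t}$ and the upper bound in Lemma 2.1 give, for every $s$,
$$H(t)\ge G_s(Y,t)-G_Y(Y,t)-\int G_s(z,t)\,\kappa(dz).$$
Averaging over $s\in(Y-h,Y)$, we bound the negative part of $H(t)$:
$$H(t)^-\le G_Y(Y,t)-G_{Y-h}(Y,t)+\frac1h\int_{Y-h}^Y\int G_s(z,t)\,\kappa(dz)\,ds .$$
By (2.7), the last term has expectation at most $B(t)/h$.

Let $\bar y$ be the projection of $y$ onto $[t-R,t+R]$, and put $v(y)=G_y(y,t)+\bar y$ for $y<\sigma$. For $s<\sigma$, the function $G_s(\cdot,t)$ is 1-Lipschitz and vanishes outside $(t-R,t+R)$. Hence, for $y'<y<\sigma$,
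$$0\le G_y(y,t)-G_{y'}(y,t)\le v(y)-v(y').$$
So $v$ is nondecreasing, and its oscillation is at most $3R$. From (2.1) we obtain
$$\mathbb E[H(t)^-;\,Y<\sigma]\le3R\,\omega_\mu(h)+B(t)/h .$$

Finally, for $s\in(\sigma-h,\sigma)$,
$$\mathbb E\big[|H(t)|;\,Y\le\sigma-h\big]\le\mathbb E\big[|H(t)|;\,Y\le s\big]=D(s,t)+2\,\mathbb E[H(t)^-;\,Y\le s].$$
Averaging over these $s$ completes the proof. ∎

The next estimate is the main step. Its weight is integrable, which will allow us to sum it over many strikes while counting the excess cost only a bounded number of times.

**Proposition 3.2.** *Suppose that $\mu$ and $\nu$ have densities bounded by $M$. There is an absolute constant $C$ such that, for all $z_0\in\mathbb R$ and $m>0$,*
$$\mathbb E\big|\mathcal H1_{(z_0,\infty)}\big|\le CMm+\frac C{m^3}\int\Big(1+\frac{|t-z_0|}m\Big)^{-3/2}B(t)\,dt .$$

*Proof.* Translate so that $z_0=0$, and write $q=1_{(0,\infty)}$. We will replace $q$ by a smooth step whose width depends on how far $O_Y$ extends from the origin.

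For $j\ge-1$, set $\rho_j=2^jm$ and $h_j=2^{-j/2}m$. For $j\ge0$, set
$$A_j^\pm=\pm[\rho_j,2\rho_j],\qquad\tau_j^\pm=\inf\{s:\pm(m/2,4\rho_j)\subset O_s\},\qquad\tau_j=\tau_j^+\wedge\tau_j^-,$$
and put $\tau_{-1}=-\infty$. The numbers $\tau_j^\pm$ are nondecreasing in $j$, and equal $+\infty$ for large $j$. The events
$$\Omega_j=\{\tau_j<Y\le\tau_{j+1}\},\qquad j\ge-1,\quad\tau_j<\tau_{j+1},$$
therefore form a finite partition.

For each such $j\ge0$, choose a sign with $\tau_j=\tau_j^\pm$, and put $A_j=A_j^\pm$ with that sign. Put $A_{-1}=[-m/2,m/2]$. Let $q_j:\mathbb R\to[0,1]$ be a $C^2$ function which equals $0$ to the left of $A_j$, equals $1$ to its right, and satisfies $|q_j''|\le C\rho_j^{-2}$.

*The smooth steps.* We claim that
$$b_s(t)-a_s(t)\le16\rho_j\qquad\text{for }t\in A_j,\ s<\tau_{j+1}.$$
By monotonicity we may assume $s>\tau_j$. Since $s<\tau_{j+1}$, both intervals $\pm(m/2,8\rho_j)$ contain a point outside $O_s$. These two points lie on opposite sides of $A_j$. This is clear for $j=-1$. For $j\ge0$ it holds because $O_s$ contains $\pm(m/2,4\rho_j)$, with the chosen sign. The claim follows.

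The event $\{\tau_{j+1}-h_j<Y\le\tau_{j+1}\}$ has probability at most $Mh_j$, and $|\mathcal Hq_j|\le1$. On the rest of $\Omega_j$ we use (2.6) and Lemma 3.1, with $\sigma=\tau_{j+1}$, $R=16\rho_j$ and $h=h_j$. This gives
$$\mathbb E\big[|\mathcal Hq_j|;\,\Omega_j\big]\le CMh_j+\frac C{h_j\rho_j^2}\int_{A_j}B(t)\,dt.\tag{3.1}$$

*The replacement error.* Suppose that $\Omega_j$ occurs and that $q(z)\ne q_j(z)$. Then either $|z|\le m$, or $z\in A_i^\pm$ for some $0\le i\le j$, with the sign chosen for $j$. In the latter case $Y>\tau_j^\pm\ge\tau_i^\pm$. By (2.3), $K(y,A_i^\pm)=0$ for $y\in S$ with $y>\tau_i^\pm$. Since the $\Omega_j$ are disjoint,
$$\sum_j\mathbb E\big[|\mathcal H(q-q_j)|;\,\Omega_j\big]\le4Mm+\sum_{i\ge0}\sum_\pm\mathbb P(Z\in A_i^\pm,\ Y>\tau_i^\pm).\tag{3.2}$$

Terms with $\tau_i^\pm=\infty$ vanish. Otherwise, for $s>\tau_i^\pm$ the set $O_s$ contains $\pm(\rho_i/2,4\rho_i)$, so $G_s(z,t)\ge\rho_i/4$ for all $z,t\in A_i^\pm$. By (2.7),
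$$\mathbb P(Z\in A_i^\pm,\ Y>s)\le4D(s,t)/\rho_i\qquad\text{for }t\in A_i^\pm .$$
Averaging over $t\in A_i^\pm$ and $s\in(\tau_i^\pm,\tau_i^\pm+h_i)$, we find
$$\mathbb P(Z\in A_i^\pm,\ Y>\tau_i^\pm)\le Mh_i+\frac4{h_i\rho_i^2}\int_{A_i^\pm}B(t)\,dt.\tag{3.3}$$

Now sum (3.1) over $j$, and add (3.2), bounded by means of (3.3). We have $\sum_jh_j\le Cm$. On each interval of index $j$,
$$\frac1{h_j\rho_j^2}=\frac{2^{-3j/2}}{m^3}\le\frac C{m^3}\Big(1+\frac{|t|}m\Big)^{-3/2}.$$
The intervals $A_{-1}$ and $A_i^\pm$ have disjoint interiors, so the result follows. ∎

For Borel $g:I\to[-1,1]$, we measure the variation of $g$ at scale $m$ by
$$N_{m,\nu}(g)=\inf_{\tilde g:I\to[-1,1]}\Big(\operatorname{Var}\tilde g+\frac1m\int|g-\tilde g|\,d\nu\Big),$$
where $\tilde g$ ranges over functions of bounded variation.

**Lemma 3.3.** *If $\mu$ and $\nu$ have densities bounded by $M$, then, with $C=C(M)$,*
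$$\mathbb E|\mathcal Hg|\le C\big(mN_{m,\nu}(g)+m^{-3}\Delta\big).$$

*Proof.* Fix $\tilde g$ as in the definition. By (2.2),
$$\mathbb E|\mathcal H(g-\tilde g^m)|\le2\int|g-\tilde g|\,d\nu+2Mm\operatorname{Var}\tilde g .$$
Moreover, $\mathcal H\tilde g^m=\int(\tilde g^m)'(z_0)\,\mathcal H1_{(z_0,\infty)}\,dz_0$, and we apply Proposition 3.2 under the integral. Its first term contributes at most $CMm\operatorname{Var}\tilde g$. Its second term contributes at most $Cm^{-3}\Delta$, because $|(\tilde g^m)'|\le C/m$ and the weight has integral $4m$ in $z_0$. Take the infimum over $\tilde g$. ∎

### 3.2 The effect of one kernel on the variation

**Lemma 3.4.** *Suppose that $\mu$ and $\nu$ have densities bounded by $M$. For $0<m\le1/2$ and Borel $g:I\to[-1,1]$, we have, with $C=C(I,M)$,*
$$N_{m,\mu}(Kg)\le C\log(1/m)\,N_{m,\nu}(g).$$

*Proof.* We start with the indicator of $(t,\infty)$, where $t\in I$. For $y\in I$, write $a=a_y(t)$ and $b=b_y(t)$, and define
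$$L(y)=\max\{b-a,\ y-a,\ m\},\qquad F_t(y)=\frac{(y-a)^+}{L(y)}\in[0,1].$$
For $\mu$-a.e. $y$ we have $K(y,\{t\})=0$. For such $y\in S$, (2.4) shows that $K(y,(t,\infty))$ equals $0$ if $y\le a$, equals $(y-a)/(b-a)$ if $a<y<b$, and equals $1$ otherwise. If $y>a$, then $\max\{b-a,y-a\}\ge|y-t|$. Hence $F_t(y)=K(y,(t,\infty))$ whenever $|y-t|\ge m$, and
$$\int|K1_{(t,\infty)}-F_t|\,d\mu\le2Mm .$$

Both the numerator and the denominator of $F_t$ are nondecreasing in $y$. For $y<y'$, it follows that
$$F_t(y')\ge F_t(y)\frac{L(y)}{L(y')}\ge F_t(y)-\log\frac{L(y')}{L(y)} .$$
Thus $F_t+\log L$ is nondecreasing. Since $m\le L\le\max\{|I|,m\}$, we get $\operatorname{Var}F_t\le C\log(1/m)$.

Now let $\tilde g:I\to[-1,1]$ have bounded variation. Outside a countable set, which is $\nu$-null,
$$\tilde g=\alpha+\int1_{(t,\infty)}\,\vartheta(dt)$$
for a constant $\alpha$ and a signed measure $\vartheta$ with $|\vartheta|(I)\le\operatorname{Var}\tilde g$. The function $\alpha+\int F_t\,\vartheta(dt)$ has variation at most $C\log(1/m)\operatorname{Var}\tilde g$. Its distance to $Kg$ in $L^1(\mu)$ is at most $\int|g-\tilde g|\,d\nu+2Mm\operatorname{Var}\tilde g$. Truncating it to $[-1,1]$ increases neither quantity. Take the infimum over $\tilde g$. ∎

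### 3.3 The error estimates

**Theorem 3.5.** *Assume A1 and A2. There are constants $C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) If $n=3$, then $\mathcal E(\varepsilon)\le C\varepsilon\,\omega_{\mu_2}(\sqrt\varepsilon)$.*

*(b) If $n\ge4$ and $\mu_2,\dots,\mu_{n-1}$ have densities bounded by $M$, then*
$$\mathcal E(\varepsilon)\le C\varepsilon^{4/3}\log^{n-4}(1/\varepsilon).$$

*The constants depend only on $I,n,\lambda,p$ and, in (b), on $M$.*

*Proof.* Let $I'=I+[-1,1]$. Multiply $p$ by a smooth cutoff which equals one on $I^n$ and is supported in $(I')^n$. Integrating by parts twice in each variable gives, for $x\in I^n$,
$$p(x)=\int_{(I')^n}\prod_{k=1}^nf_k(x_k)\,\Theta(t)\,dt,\qquad f_k=\frac{\varphi_{t_k}}{|I|+1},\tag{3.4}$$
where $\Theta$ is bounded. Each $f_k$ maps $I$ into $[0,1]$, and is nondecreasing and 1-Lipschitz.

Fix $t$, and define $g_n=f_n$ and $g_k=f_k\cdot K_kg_{k+1}$ for $k<n$. These functions take values in $[0,1]$, and $\int g_1\,d\mu_1=\int\prod_kf_k\,d\pi_0$. For any $\pi\in\Pi_M(\mu_1,\dots,\mu_n)$, telescoping yields
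$$\int\prod_kf_k\,d(\pi-\pi_0)=\sum_{k=1}^{n-1}\Lambda_k,\qquad\Lambda_k=\mathbb E_\pi\big[f_1(X_1)\cdots f_k(X_k)\,\mathcal H_kg_{k+1}\big].$$
By Lemma 3.1, for every $h>0$,
$$|\Lambda_{n-1}|\le C\big(\omega_{\mu_{n-1}}(h)+h^{-1}B_{n-1}(t_n)\big).\tag{3.5}$$
After integration against $|\Theta|$, the factor $B_{n-1}(t_n)$ contributes at most $C\Delta_{n-1}$. Also, by Lemma 2.1 and truncation, $g_{n-1}$ agrees $\mu_{n-1}$-a.e. with a $[0,1]$-valued function of variation at most $C$.

(a) Let $0<\delta\le1$. Use (2.9) for $\Lambda_1$, and (3.5) with $h=\delta^2$ for $\Lambda_2$. Integrating in (3.4) gives
$$\Big|\int p\,d(\pi-\pi_0)\Big|\le C_1\big(\omega_{\mu_2}(\delta)+\delta^{-2}\Delta(\pi)\big).$$
Choose $\delta^2=C_1\varepsilon/\lambda$. By (2.10), every $\pi$ satisfies
$$\int(c+\varepsilon p)\,d(\pi-\pi_0)\ge-C_1\varepsilon\,\omega_{\mu_2}(\delta).$$
Lemma 2.3 and the subadditivity of $\omega_{\mu_2}$ give (a).

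(b) We have $N_{m,\mu_k}(f_kg)\le N_{m,\mu_k}(g)+1$ whenever $|g|\le1$. Starting from $g_{n-1}$ and applying Lemma 3.4 repeatedly, we obtain
$$N_{m,\mu_k}(g_k)\le C\log^{n-1-k}(1/m)\qquad\text{for }2\le k\le n-1,\quad 0<m\le1/2 .$$
For the middle steps $2\le k\le n-2$, Lemma 3.3 now gives
$$|\Lambda_k|\le C\big(m\log^{n-4}(1/m)+m^{-3}\Delta_k\big).$$
For the first step, apply (2.9) to approximants of $g_2$ at the finer scale $\delta=m^{3/2}$:
$$|\Lambda_1|\le C\big(\delta N_{\delta,\mu_2}(g_2)+\delta^{-2}\Delta_1\big)\le C\big(m+m^{-3}\Delta_1\big).$$
Here we used $m^{3/2}\log^{n-3}(1/m)\le Cm$. For the last step, take $h=m^3$ in (3.5). Altogether,
$$\Big|\int p\,d(\pi-\pi_0)\Big|\le C_2\big(m\log^{n-4}(1/m)+m^{-3}\Delta(\pi)\big).$$
Choose $m^3=C_2\varepsilon/\lambda$ and conclude as in (a). ∎

In (a), the square root comes only from the first step. It can be removed by optimizing that step again.

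**Proposition 3.6.** *Assume A1 and A2 with $n=3$, and define*
$$\widehat Q(\varepsilon)=\int c_2\,d(\mu_2\otimes K_2)+\inf_{\gamma\in\Pi_M(\mu_1,\mu_2)}\int\Big(c_1(x,y)+\varepsilon\int p(x,y,z)K_2(y,dz)\Big)d\gamma .$$
*Then $0\le\widehat Q(\varepsilon)-P(\varepsilon)\le C\varepsilon\,\omega_{\mu_2}(\varepsilon)$, with $C=C(I,\lambda,p)$.*

*Proof.* The number $\widehat Q(\varepsilon)$ is the infimum of the cost over martingales of the form $\gamma\otimes K_2$, so it is at least $P(\varepsilon)$.

Given $\pi$, let $\gamma$ be the law of $(X_1,X_2)$ and put $\hat\pi=\gamma\otimes K_2$. Then $\int c\,d(\pi-\hat\pi)\ge\lambda\Delta_2$ and $\int f_1f_2f_3\,d(\pi-\hat\pi)=\Lambda_2$. By (3.4) and (3.5),
$$\Big|\int p\,d(\pi-\hat\pi)\Big|\le C_3\big(\omega_{\mu_2}(h)+\Delta_2/h\big).$$
Take $h=C_3\varepsilon/\lambda$. ∎

## 4 Marginals attaining the bounds

Throughout this section we assume A1–A3. We construct a Markov martingale whose steps are left-monotone and whose marginals are absolutely continuous. Its law is then $\pi_0$ for its own marginals. By Lemma 2.3, every competitor $\pi\in\Pi_M(\mu_1,\dots,\mu_n)$ gives
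$$\mathcal E(\varepsilon)\ge\int(c+\varepsilon p)\,d(\pi_0-\pi).\tag{4.1}$$

### 4.1 The first and last steps

By A3 and continuity, after a translation there is $a>0$ such that $[-3a,3a]\subset I$ and $\partial_1\partial_n^2p$ does not vanish on $[-a,a]^n$. Let $0<r\le a/20$, to be fixed later. In this section, the constants $C$ and those implicit in $O(\cdot)$ depend only on $a,n,c,p$.

Let $W$ be a random variable with a density on $[-r,r]$. Independently of $W$, choose one of three scenarios, each with probability $1/3$:
$$(X_1,X_2)=(W,W),\qquad(X_1,X_2)=(a-W,W),\qquad(X_1,X_2)=(a-W,2a-3W).$$
Points near $0$ stay put, and a point $x$ near $a$ moves to $a-x$ or $3x-a$ with equal probabilities. This is a left-monotone martingale step.

In the third scenario, the path is constant from time $2$ onwards. In the first two, the steps from time $2$ to time $n-1$ will be specified below; there are none if $n=3$. They will keep the path in $[-r,r]$.

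For the last step, let $\eta_0$ and $\eta_1$ be the restrictions of $\mu_{n-1}$ to $[-r,0]$ and $(0,r]$. Put $d_0=a/2$ and $d_1=a$. Choose measures $\nu_i$ with $C^\infty$ densities, supported within distance $2r$ of $\{-d_i,d_i\}$, and having the same mass and barycenter as $\eta_i$. Two equal symmetric bumps, centered at distance $d_i$ on either side of the barycenter, will do. By the third fact in Subsection 2.2, $\eta_i\preceq_c\nu_i$. Transport $\eta_i$ to $\nu_i$ by their left-curtain coupling.

There are now three groups of starting points: $[-r,0]$, $(0,r]$ and the points near $2a$. The targets of each group lie outside the convex hull of the targets of the groups to its left. Hence the whole last step is left-monotone.

For $\xi,\chi\in\{0,1\}$, say that a path $(x_1,\dots,x_{n-1})$ has *type* $(\xi,\chi)$ if
$$|x_1-\xi a|\le r,\qquad|x_k|\le r\quad(2\le k\le n-1),\qquad1_{x_{n-1}>0}=\chi .$$
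Say that it has *outer type* if $|x_1-a|\le r$ and $|x_k-2a|\le3r$ for $2\le k\le n-1$. Define
$$\Phi(\xi,\chi)=\frac12\sum_\pm p(\xi a,0,\dots,0,\pm d_\chi),\qquad J=\Phi(1,1)-\Phi(1,0)-\Phi(0,1)+\Phi(0,0).$$
The function $z\mapsto p(a,0,\dots,0,z)-p(0,0,\dots,0,z)$ is strictly convex or strictly concave on $[-a,a]$. Therefore $J\ne0$. Note that $J$ does not depend on $r$.

**Lemma 4.1.** *Let $\pi\in\Pi_M(\mu_1,\dots,\mu_n)$, and suppose that under $\pi$ the law of $X_n$ given the past is $K_{n-1}(X_{n-1},\cdot)$. Suppose that the law of $(X_1,\dots,X_{n-1})$ is obtained from its law under $\pi_0$ by replacing a part of mass at most $w$ with a measure carried by paths of the five types above. If $\theta$ is the resulting change in the probability of type $(1,1)$, then*
$$\int p\,d(\pi-\pi_0)=J\theta+O(rw).$$

*Proof.* After a path of type $(\xi,\chi)$, the martingale condition forces $X_n$ to lie near each of $\pm d_\chi$ with probability $1/2+O(r)$. The conditional expectation of $p$ is therefore $\Phi(\xi,\chi)+O(r)$. After a path of outer type, it is $p(a,2a,\dots,2a)+O(r)$.

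The marginals determine the probability of the outer type, the total probability of the types with $\xi=0$, and the total probability of the types with $\chi=1$. The probabilities of the types $(1,1),(1,0),(0,1),(0,0)$ thus change by $\theta,-\theta,-\theta,\theta$ respectively. The $O(r)$ errors are integrated against a signed measure of total variation at most $2w$. ∎

### 4.2 Three periods

**Theorem 4.2.** *Assume A1–A3 with $n=3$. Let $f$ be an even probability density, supported in $[-1,1]$ and nonincreasing on $(0,\infty)$. There are absolutely continuous marginals $\mu_1\preceq_c\mu_2\preceq_c\mu_3$ on $I$ such that*
$$\omega_{\mu_2}(h)\asymp\int_0^hf(u)\,du\qquad\text{and}\qquad\mathcal E(\varepsilon)\asymp\varepsilon\,\omega_{\mu_2}(\sqrt\varepsilon).$$
*If $f\in C^\infty(\mathbb R)$, then all three densities are $C^\infty$ and $\mathcal E(\varepsilon)\asymp\varepsilon^{3/2}$.*

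*Proof.* Use the construction above, giving $W$ the density $\psi(u)=f(u/r)/r$. The assertion about smoothness is immediate. Since $h\mapsto\int_0^hf$ is concave, for fixed $r$ we have
$$\omega_{\mu_2}(h)\asymp\mathbb P(|W|\le h)\asymp\int_0^hf .$$
By Theorem 3.5, only the lower bound for $\mathcal E$ remains. Let $0<\delta\le r/2$ and $w=\mathbb P(|W|\le2\delta)$. We make two changes to the first step, and keep the kernel $K_2$.

First, take the part of the first scenario in which $X_1=u\in(0,\delta)$ has density $\psi(2u)/3$. This is available because $\psi(2u)\le\psi(u)$, and its mass is $w/12$. Send $u$ to $-u$ with probability $1/3$ and to $2u$ with probability $2/3$. This is a martingale move, so by Taylor's formula it changes $\int c_1$ by $O(\delta^2w)$.

Let $\vartheta$ be the resulting change in the law of $X_2$. It is supported in $[-2\delta,2\delta]$ and has zero mass and zero first moment. Its density is bounded above by $\psi/9$, and
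$$\vartheta((0,\infty))=-w/36 .$$

Second, let $\beta$ be the law of $(X_1,X_2)$ restricted to the second and third scenarios with $|W|\le2\delta$. It has mass $2w/3$. Its first marginal $\sigma_1$ is carried by $[a-2\delta,a+2\delta]$. Its second marginal $\sigma_2$ has density $\psi/3$ on $[-2\delta,2\delta]$, and is otherwise carried by $[2a-6\delta,2a+6\delta]$. Hence $\sigma_2-\vartheta$ is a positive measure with the mass and barycenter of $\sigma_1$, and it vanishes on $[a-2\delta,a+2\delta]$. Replace $\beta$ by any martingale coupling $\beta'$ of $\sigma_1$ and $\sigma_2-\vartheta$. This restores the marginal $\mu_2$.

To estimate the cost of the second change, let $\ell$ be the affine function which agrees with $\partial_1c_1(a,\cdot)$ at $0$ and $2a$. On the supports of $\beta$ and $\beta'$,
$$c_1(x,y)=c_1(a,y)+(x-a)\ell(y)+O(\delta^2).$$
By the martingale condition, the middle term has the same integral under $\beta$ and $\beta'$. The integral of the first term changes by $-\int c_1(a,\cdot)\,d\vartheta$. This is $O(\delta^2w)$, because $\vartheta$ annihilates affine functions.

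The resulting martingale $\pi$ satisfies Lemma 4.1 with $\theta=w/36$, and has the same law of $(X_2,X_3)$ as $\pi_0$. Using $u\in(-\delta,0)$ in the first change gives $\theta=-w/36$ instead. Choose the version with $J\theta<0$. By (4.1),
$$\mathcal E(\varepsilon)\ge w\Big(\frac{|J|}{36}\varepsilon-Cr\varepsilon-C\delta^2\Big).$$
Fix $r$ with $Cr\le|J|/72$, and take $\delta$ to be a sufficiently small fixed multiple of $\sqrt\varepsilon$. Then $w\asymp\omega_{\mu_2}(\sqrt\varepsilon)$, and the result follows. ∎

Near zero, every nonzero concave modulus of continuity is a multiple of $\int_0^hf$ for some $f$ as in the theorem. Every positive function tending to zero at the origin is dominated, near the origin, by such a modulus. So, for any positive function $e(\varepsilon)\to0$, applying this to $h\mapsto\sqrt{e(h^2)}$ gives absolutely continuous marginals with $\mathcal E(\varepsilon)/(\varepsilon\,e(\varepsilon))\to\infty$. The estimate $o(\varepsilon)$ from [11] is therefore the best possible one for this class of marginals.

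### 4.3 Four or more periods

With an additional period, the competitor can act on a step in which both the starting and the final points are within $O(m)$ of a discontinuity. This lowers its cost per unit mass from order $m^2$ to order $m^3$. We use any remaining periods to multiply the number of discontinuities.

**Theorem 4.3.** *Assume A1–A3 with $n\ge4$. There are marginals $\mu_1\preceq_c\dots\preceq_c\mu_n$ on $I$, all with bounded densities, such that*
$$\mathcal E(\varepsilon)\asymp\varepsilon^{4/3}\log^{n-4}(1/\varepsilon).$$

*Proof.* By Theorem 3.5, we only need the lower bound.

*Nested cells.* Call $[-r,r]$ the cell of level $n-1$. For $k=n-2,\dots,3$, each cell $[z-\rho,z+\rho]$ of level $k+1$ has the children
$$\Big[z+\tfrac34\,4^{-j}\rho,\ z+\tfrac54\,4^{-j}\rho\Big],\qquad j=1,2,\dots,$$
and these are the cells of level $k$. Cells of the same level are disjoint. We count the center of a cell as part of its left half.

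The cells of level $3$ are indexed by tuples $(j_1,\dots,j_{n-4})$ of positive integers, and have radii $r\,4^{-\sum_i(j_i+1)}$. For fixed $r$, the number of them with radius at least $2m$ is therefore $\asymp\log^{n-4}(1/m)$. When $n=4$, there is a single such cell.

*The intermediate steps.* By the *split about $z$* we mean the martingale move which sends $z+u$, for $u>0$, to $z-u$ with probability $1/3$ and to $z+2u$ with probability $2/3$.

Let $W$ be uniform on the union of the intervals $(z,z+\rho/2)$, taken over all cells $[z-\rho,z+\rho]$ of level $3$. In the first two scenarios, the path moves as follows.

- From time $2$ to time $3$, it splits about the center of its cell of level $3$.
- From time $k$ to time $k+1$, for $3\le k\le n-2$, a point in the left half of a cell of level $k$ stays put. A point in the right half splits about the center of the parent cell.

By induction, $X_k$ lies in a cell of level $k$ for $3\le k\le n-1$. Each of these steps multiplies the supremum of the density by at most $5/3$. All the marginals therefore have bounded densities.

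We check that these steps are left-monotone. A split about the center of a cell stays inside that cell. Splits about the same center have nested targets, which move outwards as the starting point increases. It remains to compare a point that splits with a point to its right which stays put in the same parent $[z-\rho,z+\rho]$. The latter lies in a larger child. The targets of the $j$-th child are at most $z+\frac52\,4^{-j}\rho$, whereas all larger children lie in $[z+3\cdot4^{-j}\rho,\infty)$. So no forbidden triple occurs.

*Propagation of the jump.* For $y$ in a cell of level $k$, let $U_k(y)$ be the probability that the chain started from $y$ at time $k$ has $X_{n-1}>0$. We claim that $U_k$ is constant on each half of each cell of level $k$, and that
$$U_k(\text{right half})-U_k(\text{left half})=(-1/3)^{n-1-k}.\tag{4.2}$$
This is clear for $k=n-1$. Suppose that $U_{k+1}$ takes the values $\alpha_-$ and $\alpha_+$ on the left and right halves of a parent. Each child lies in the right half of the parent. Thus $U_k=\alpha_+$ on the left half of the child, and $U_k=\alpha_-/3+2\alpha_+/3$ on its right half. The difference is $-(\alpha_+-\alpha_-)/3$, which proves the claim.

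*The competitor.* Let $m>0$ be small. For each cell of level $3$ with center $z$ and radius at least $2m$, consider the event $\{X_2\in(z,z+m)\}$. For fixed $r$, the total probability $w$ of these events satisfies
$$w\asymp m\log^{n-4}(1/m).$$

Let $\xi=0$ in the first scenario and $\xi=1$ in the second. Conditionally on one of these events, $X_2$ is uniform on $(z,z+m)$ and $\xi$ is an independent fair bit. Under $\pi_0$, the variable $X_3$ is then uniform on $(z-m,z+2m)$ and independent of $\xi$.

Fix $\varsigma\in\{-1,1\}$. On each of these events, replace the step from time $2$ to time $3$ by $X_3=X_2+m\zeta$, where $\zeta\in\{-1,0,1\}$ and
$$\mathbb P(\zeta=1\mid X_1,X_2)=\mathbb P(\zeta=-1\mid X_1,X_2)=\frac13+\frac\varsigma6(2\xi-1).$$
Keep all the other kernels. The new step has conditional mean zero. After averaging over $\xi$, the variable $\zeta$ is uniform on $\{-1,0,1\}$ and independent of $X_2$. So $X_3$ is again uniform on $(z-m,z+2m)$. We obtain a martingale $\pi$ with the same marginals as $\pi_0$, and with the same law of $(X_k,X_{k+1})$ for every $k\ne2$.

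On each event, the two steps have the same marginals and both satisfy $\mathbb E[X_2X_3]=\mathbb E[X_2^2]$. They therefore give the same integral to every quadratic polynomial in $(X_2,X_3)$. Expanding $c_2$ to second order about $(z,z)$, we find
$$\int c\,d(\pi-\pi_0)=O(m^3w).$$

On each event, the conditional probability of $\{\xi=1,\ X_3>z\}$ changes by $-\varsigma/12$. By (4.2), Lemma 4.1 applies with
$$\theta=-\frac\varsigma{12}\Big(-\frac13\Big)^{n-4}w .$$
Choose $\varsigma$ so that $J\theta<0$. By (4.1),
$$\mathcal E(\varepsilon)\ge w\Big(\frac{3^{4-n}|J|}{12}\varepsilon-Cr\varepsilon-Cm^3\Big).$$
Fix $r$ with $Cr\le3^{4-n}|J|/24$. This fixes the marginals, independently of $\varepsilon$. Taking $m$ to be a sufficiently small fixed multiple of $\varepsilon^{1/3}$ gives the required lower bound. ∎

**Remark 4.4.** The marginals in both theorems have disconnected supports, and the densities in Theorem 4.3 are not all continuous. We do not determine whether better rates hold for densities bounded below on an interval, or for smooth densities when $n\ge4$.

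## 5 Example: Third moment of the sum

For a martingale and $i<j<k$, we have $\mathbb E[X_i^2X_j]=\mathbb E[X_i^3]$ and $\mathbb E[X_iX_jX_k]=\mathbb E[X_iX_j^2]$. Up to terms determined by the marginals, $\mathbb E(X_1+\dots+X_n)^3$ therefore equals
$$\sum_{i<j}\big(3+6(n-j)\big)\,\mathbb E[X_iX_j^2].$$
Multiply the terms with $j\ge i+2$ by $\varepsilon$. For $n=3$ this gives the payoff $9xy^2+3yz^2+3\varepsilon xz^2$ studied in [11, Section 5.1].

The upper price bound is found by minimizing the negative of the payoff. The resulting cost satisfies A1 with $\lambda=6$, and the perturbation is a polynomial with $\partial_1\partial_n^2p=-6$. Hence A1–A3 hold on every compact interval. The lower price bound is reduced to the same problem by reflection. For either bound, our theorems give the following worst-case errors as $\varepsilon\downarrow0$.

| Periods | Marginals on a compact interval | Worst-case linearization error |
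|---|---|---|
| $n=3$ | absolutely continuous | $o(\varepsilon)$, with no better rate |
| $n=3$ | bounded densities, or $C^\infty$ densities | order $\varepsilon^{3/2}$ |
| $n=4$ | bounded densities | order $\varepsilon^{4/3}$ |
| $n\ge5$ | bounded densities | order $\varepsilon^{4/3}\log^{n-4}(1/\varepsilon)$ |

The three-period upper bounds also cover discretized data. Suppose that $\mu_2$ is carried by a grid of mesh $h$, with atoms of mass at most $Mh$. For small $\varepsilon$, the linearization error is then at most $CM\varepsilon(\sqrt\varepsilon+h)$, and the error of the approximation in Proposition 3.6 is at most $CM\varepsilon(\varepsilon+h)$. The constant $C$ does not depend on the grid.

Our lower bounds are worst-case asymptotic statements, so they do not conflict with the accuracy observed in [11] at $\varepsilon=1$ for particular data. The basket of straddles considered there satisfies neither A1 nor A2, and is not covered by our results.
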